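\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Proj}{P}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\id}{id}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
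\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{All or nothing: continuous homography-equivariant encoders\\
of unordered point clouds in smooth latent spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projectively equivariant linear layers are well understood, but little is known about non-linear ones. We study the non-linear problem for the homographies, the symmetries of an uncalibrated pinhole camera. We consider continuous, permutation-invariant encoders of $n$ points, not necessarily distinct, in dimension $d\geq 2$. The latent space may be any finite-dimensional manifold with any smooth group action. We prove that an equivariant encoder is either constant or determines the point cloud exactly. In the second case, the latent dimension is at least $\binom{n+d}{d}-1$. A projective representation attains this bound, and every encoder attaining it is the same one, up to a change of coordinates near its image. It follows that every Wasserstein-continuous equivariant encoder of images into such a latent space is constant. On the positive side, we give a universal architecture for features that are attached to a query point and are invariant up to a Jacobian factor.
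\end{abstract}

A common task for a neural network is to summarize a large input by a short code. If a group acts on the inputs, one often asks that it also acts on the codes, and that the encoder $\Phi$ is \emph{equivariant},
\begin{align}\label{eq:equi}
\Phi(gx)=g\,\Phi(x).
\end{align}
For the familiar groups, there are many such summaries. The mean and covariance of a point cloud, for instance, follow every affine transformation, and their size does not depend on the number of points.

In computer vision, the natural transformations are projective. Motivated by this, \citet{bfk} let the codes live in projective spaces and classified the projectively equivariant \emph{linear} layers. For rotations of a pinhole camera, they found only the layers that were already known, and they left the non-linearities to future work. Their classification thus restricts one way of building networks. It does not rule out that a new non-linearity, or a non-linear group action on the codes, opens new possibilities.

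In this paper, we treat all architectures and all smooth latent actions at once, for a camera that can \emph{zoom} as well as rotate. Together, these motions generate the homography group. Our main result (Theorem~\ref{th:main}) concerns continuous, permutation-invariant, homography-equivariant encoders of $n$ points in dimension $d\geq2$. Unless such an encoder is constant, three things hold.
\begin{itemize}
\item It forgets nothing: the code determines all $n$ points.
\item The latent space has dimension at least $\binom{n+d}{d}-1$. In the image plane, this is $n(n+3)/2$, whereas $4n+1$ numbers suffice for a lossless code without equivariance.
\item If the dimension is minimal, then near the codes the latent action \emph{is} a projective representation, and the encoder multiplies the homogeneous coordinates of the points.
\end{itemize}
The last point gives projective equivariance a new role. We do not assume it, but it is forced on every optimal encoder.

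The theorem only needs equivariance for motions that keep the cloud within a field of view. It does need continuity at degenerate clouds and smoothness of the latent action, and it is false for rotations alone (Section~\ref{sec:assumptions}). It also only concerns \emph{global} codes. In Section~\ref{sec:arch}, we show that there is a rich supply of local features, if we ask for invariance up to a scalar. Section~\ref{sec:images} treats images and approximate equivariance. Table~\ref{tab:glossary} lists our notation, and Appendix~\ref{app:facts} states the classical results that we use.

\section{Homography equivariance}\label{sec:theory}

Throughout, $d\geq 2$ and $G=\SL_{d+1}(\R)$. We identify $y\in\R^d$ with $[y,1]\in\Proj(\R^{d+1})$, on which $G$ acts by homographies. A matrix $B\in\GL_d^+$ is identified with $(\det B)^{-1/(d+1)}\diag(B,1)\in G$. Besides these linear maps and the translations, $G$ contains the \emph{perspective maps}
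\[
\pi_\zeta(y)=\frac{y}{1+\zeta\cdot y},\qquad \zeta\in\R^d.
\]
We view a cloud $x=(x_1,\dots,x_n)$ as a $d\times n$ matrix. A \emph{field of view} is an open convex set $\Omega\subseteq\R^d$ containing $0$.

\begin{table}[t]
\footnotesize\centering
\begin{tabular}{ll|ll}
\toprule
$G$ & $\SL_{d+1}(\R)$, with Lie algebra $\mathfrak g$ & $\GL_d^+$ & Real matrices of positive determinant\\
$h$ & The dilation $y\mapsto y/2$ & $\pi_\zeta$ & Perspective map\\
$M$ & Latent space & $\Phi$ & Encoder\\
$o$ & The code $\Phi(0,\dots,0)$ & $\gamma$ & $\Phi$ on clouds in the first axis\\
$T$ & Tangent space of $M$ at $o$ & $\rho$ & Action of the stabilizer of $o$ on $T$\\
$W_N$ & $\Sym^N(\R^{d+1})$ & $\Ch$ & Chow form\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:glossary}
\end{table}

\begin{definition}
An element $g\in G$ is \emph{admissible} for $x\in\Omega^n$ if there is a path $g_t$ from $\id$ to $g$ such that $g_tx\in\Omega^n$ for all $t$.
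\end{definition}

\begin{definition}
A \emph{latent space} is a finite-dimensional $C^\infty$ manifold $M$, without boundary, with a $C^\infty$ action of $G$. An \emph{encoder} is a continuous map $\Phi:\Omega^n\to M$ that satisfies \eqref{eq:equi} whenever $g$ is admissible for $x$. It is \emph{symmetric} if it is invariant to permutations of the points. It is \emph{lossless} if $\Phi(x)=\Phi(x')$ implies that $x'$ is a permutation of $x$.
\end{definition}

We do not assume that $\Phi$ is differentiable, or that it is built from equivariant layers.

\begin{example}\label{ex:proj}
For each finite-dimensional real representation $W$ of $G$, the space $\Proj(W)$ is a latent space. This covers all finite-dimensional real projective representations, since they lift to $G$. Other examples are Grassmannians, tensor bundles over $\Proj(\R^{d+1})$ and products of latent spaces.
\end{example}

\begin{example}\label{ex:chow}
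We identify $W_N=\Sym^N(\R^{d+1})$ with the polynomials of degree at most $N$ in $\eta\in\R^d$, by sending $v_1\cdots v_N$ to $\prod_i\langle(\eta,1),v_i\rangle$. Up to scalars, $B\in\GL_d^+$ then maps $F(\eta)$ to $F(B^T\eta)$, and $\pi_\zeta$ maps it to $F(\eta+\zeta)$. The \emph{Chow form}
\[
\Ch(x)=\Big[\prod_{i=1}^n(1+\eta\cdot x_i)\Big]\in\Proj(W_n)
\]
is a symmetric encoder. It is lossless by unique factorization, and $\dim\Proj(W_n)=\binom{n+d}{d}-1$.
\end{example}

Let us first get rid of the field of view. We write $h$ for the dilation $y\mapsto y/2$.

\begin{lemma}\label{lem:extend}
Every encoder on $\Omega$ extends to an encoder on $\R^d$. The extension of a symmetric encoder is symmetric.
\end{lemma}
\begin{proof}
Put $\Phi(x)=h^{-j}\Phi(h^jx)$ for any $j\geq0$ with $h^jx\in\Omega^n$. This does not depend on $j$, since $h$ is admissible for all clouds in $\Omega$. Continuity and symmetry are inherited. If a path $g_t$ keeps $x$ in $\R^d$, then $h^jg_th^{-j}$ keeps $h^jx$ in $\Omega$ for large $j$, which gives \eqref{eq:equi}.
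\end{proof}

In all proofs, we therefore take $\Omega=\R^d$. Translations and elements of $\GL_d^+$ are then always admissible, and $\pi_\zeta$ is admissible if all $1+\zeta\cdot x_i$ are positive. We put $o=\Phi(0,\dots,0)$. This code is fixed by $\GL_d^+$ and by all $\pi_\zeta$, and
\begin{align}\label{eq:zoom}
h^j\Phi(x)\to o\quad\text{as }j\to\infty,\text{ for every cloud }x.
\end{align}

\subsection{Encoders with projective features}

We begin with the latent spaces of \citet{bfk}. Here the mechanism is easy to see: continuity extends equivariance to singular matrices, and this forces linearity. The argument is classical in statistics, where it is usually attributed to \citet{obenchain}.

\begin{lemma}\label{lem:mean}
Let $\mu:(\R^d)^n\to\R^d$ be continuous, with $\mu(Bx)=B\mu(x)$ for $B\in\GL_d^+$. Then $\mu(x)=\sum_ic_ix_i$ for some constants $c_i$.
\end{lemma}
\begin{proof}
The matrix $e_1\eta^T$ is singular, and hence a limit of matrices in $\GL_d^+$. Thus $\eta\cdot\mu(x)=\phi(\eta^Tx)$, where $\phi(u)=\mu_1(u_1e_1,\dots,u_ne_1)$. Letting the first two rows of $x$ be $u$ and $u'$, we get $\phi(au+bu')=a\phi(u)+b\phi(u')$.
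\end{proof}

The next theorem does not assume symmetry.

\begin{theorem}\label{th:proj}
Let $d\geq2$, let $W$ be a finite-dimensional real representation of $G$, and let $\Phi:\Omega^n\to\Proj(W)$ be an encoder. There are integers $c_i\geq0$, with sum $N$, and an equivariant linear map $A:W\to W_N$ such that $A$ is non-zero on each line $\Phi(x)$ and
\[
A\,\Phi(x)=\Big[\prod_{i=1}^n(1+\eta\cdot x_i)^{c_i}\Big].
\]
In particular, if $W$ is irreducible, then $W\cong W_N$ and $\Phi$ is one of these monomials.
\end{theorem}
\begin{proof}
Let $A$ project onto an irreducible summand in which $o$ has a non-zero component. That component spans a line which is fixed by $\GL_d^+$ and all $\pi_\zeta$. By (F1), the summand is some $W_N$, and $Ao$ is the line of constant polynomials.

The set of $[w]$ with $(Aw)(0)=0$ is closed and $h$-invariant, and it does not contain $o$. By \eqref{eq:zoom}, it contains no code. We can hence write $A\Phi(x)=[F_x]$ with $F_x(0)=1$ and $F_x$ continuous in $x$. For small $\zeta$, equivariance reads
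\[
F_{Bx}(\eta)=F_x(B^T\eta),\qquad F_{\pi_\zeta x}(\eta)=F_x(\eta+\zeta)/F_x(\zeta).
\]
By the first identity, Lemma~\ref{lem:mean} applies to $\mu(x)=\nabla F_x(0)$. By the second,
\[
\nabla\log F_x(\zeta)=\mu(\pi_\zeta x)=\sum_i\frac{c_ix_i}{1+\zeta\cdot x_i}.
\]
Thus $F_x(\zeta)=\prod_i(1+\zeta\cdot x_i)^{c_i}$ near $0$. For the cloud $x_i=ie_1$, taking residues shows that $c_i$ is the multiplicity of $-1/i$ as a root of $t\mapsto F_x(te_1)$. So it is a non-negative integer. Finally, translating $o$ gives $F_{(y,\dots,y)}=(1+\eta\cdot y)^N$, so that $\sum_ic_i=N$.
\end{proof}

A network with an irreducible projective output thus has only finitely many functions to choose from. For instance, if it outputs a point, it must copy a fixed input point.

\subsection{Encoders with arbitrary latent spaces}

A general latent space has no linear coordinates to which Lemma~\ref{lem:mean} could be applied. Smooth actions of $\SL_2(\R)$ need not be linearizable near a fixed point \citep{cairnsghys}, and we have no rate of convergence in \eqref{eq:zoom}. The following two propositions overcome this.

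\begin{proposition}\label{prop:fixed}
If $o$ is fixed by $G$, then the encoder $\Phi$ is constant.
\end{proposition}

The second one is the technical heart of the paper. Although $\Phi$ is only continuous, it has a Taylor series along collinear clouds. For $u\in\R^n$, put $\gamma(u)=\Phi(u_1e_1,\dots,u_ne_1)$.

\begin{proposition}\label{prop:taylor}
Let $\Phi$ be an encoder and $f\in C^\infty(M)$. There is a unique formal power series $\widehat f$ in $u_1,\dots,u_n$ such that, for every $N\geq2$,
\[
f(\gamma(u))=\widehat f_{<N}(u)+O(|u|^{N-1/2})\quad\text{as }u\to0,
\]
where $\widehat f_{<N}$ is the part of degree less than $N$.
\end{proposition}

The idea is to lift the cloud $u$ slightly off the axis, to the planar cloud with rows $u$ and $tu'$. A shear then changes $u$ into $u+u'$. Finite differences of $\gamma$ are therefore limits of finite differences along group orbits, where $\Phi$ is smooth. The shears blow up as $t\to0$, so the work lies in finding bounds that are uniform in $t$. Both propositions are proved in Appendix~\ref{app:proofs}. We can now state and prove the main result.

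\begin{theorem}\label{th:main}
Let $d\geq2$, let $M$ be a latent space and let $\Phi:\Omega^n\to M$ be a non-constant symmetric encoder.
\begin{enumerate}
\item[(i)] $\Phi$ is lossless.
\item[(ii)] $\dim M\geq\binom{n+d}{d}-1$. The Chow form attains this bound.
\item[(iii)] If equality holds, there is an open set $\calB\supseteq\Phi(\Omega^n)$ and a diffeomorphism
\[
\Theta:\calB\to\{[F]\in\Proj(W_n):F(0)\neq0\}
\]
such that $\Theta\circ\Phi=\Ch$. For each $X\in\mathfrak g$, it carries the vector field of $X$ on $M$ to that of $X$ on $\Proj(W_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
The map $f\mapsto\widehat f$ is an algebra homomorphism. Each $\widehat f$ is symmetric, so it is in a unique way a power series in $p_k(u)=\sum_iu_i^k$, $k=1,\dots,n$.

The translations whose vector fields vanish at $o$ form a $\GL_d^+$-invariant subspace of $\R^d$. If it were all of $\R^d$, then $G$ would fix $o$, contradicting Proposition~\ref{prop:fixed}. So it is zero, and the smooth curve $s\mapsto\gamma(s,\dots,s)$ has non-zero velocity at $0$. Hence there is an $f_1\in C^\infty(M)$ with
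\begin{align}\label{eq:f1}
\widehat f_1=p_1+\text{terms of higher degree}.
\end{align}

Ad (i): Let $\Phi(x)=\Phi(x')$. Then $\Phi(Bx)=\Phi(Bx')$ for $B\in\GL_d^+$. Letting $B\to e_1\eta^T$, we get $\gamma(\eta^Tx)=\gamma(\eta^Tx')$ for all $\eta$. Applying $f_1$ and comparing linear terms in $\eta$ yields $\sum_ix_i=\sum_ix_i'$. The same argument applies to $\pi_\zeta x$ and $\pi_\zeta x'$ for small $\zeta$, so
\[
\sum_i\frac{x_i}{1+\zeta\cdot x_i}=\sum_i\frac{x_i'}{1+\zeta\cdot x_i'}.
\]
These are the logarithmic gradients of the two Chow forms. Hence $\Ch(x)=\Ch(x')$, and $x'$ is a permutation of $x$.

Ad (ii): Let $\mathcal A$ be the vector space of all $\widehat f$, truncated after degree $n$. Replacing $f$ by $f\circ h$ substitutes $u/2$ for $u$. Therefore $\mathcal A$ contains the homogeneous parts of its elements, and $p_1\in\mathcal A$ by \eqref{eq:f1}. Replacing $f$ by $f\circ\pi_{-e_1}$ substitutes $u_i/(1-u_i)$ for $u_i$. So $\mathcal A$ contains $p_1+\dots+p_n$, and thus each $p_k$.

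Let $\tau_k(f)$ be the coefficient of the monomial $p_k$ when $\widehat f$ is written as a series in $p_1,\dots,p_n$. We have just seen that $\tau_k\neq0$. Moreover,
\[
\tau_k(ff')=f(o)\tau_k(f')+f'(o)\tau_k(f),
\]
so $\tau_k$ is a vector in $T=T_oM$. Let $\rho$ denote the action of the stabilizer of $o$ on $T$. An upper triangular $B$ with positive diagonal scales the first axis by $B_{11}$, whence
\begin{align}\label{eq:weight}
\rho(B)\tau_k=B_{11}^k\tau_k .
\end{align}
By (F1), $\tau_k$ generates a copy of $\Sym^k(\R^d)$ under $\SL_d(\R)$. These representations are irreducible and pairwise non-isomorphic, so
\[
\dim M\geq\sum_{k=1}^n\binom{k+d-1}{k}=\binom{n+d}{d}-1.\qedhere
\]
\end{proof}

In the case of equality, \eqref{eq:weight} shows that $h$ contracts all of $T$. A normal form for contractions then provides polynomial coordinates, which we match with the coefficients of the Chow form. The details are in Appendix~\ref{app:equality}.

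\subsection{The role of the assumptions}\label{sec:assumptions}

Let us look at four ways of weakening the assumptions. Each of them makes the theorem false.

\myparagraph{Smaller groups} The mean is a lossy summary for the affine group. With $v_i=(x_i,1)$, the matrix $\sum_iv_iv_i^T/|v_i|^2$ is one for the camera rotations $\SO(d+1)$.

\myparagraph{The projective line} For $d=1$ and $n=3$, consider
\[
\Phi(x)=\big[(x_2-x_3)^2v_1v_1^T+(x_1-x_3)^2v_2v_2^T+(x_1-x_2)^2v_3v_3^T\big]\in\Proj(W_2).
\]
This is equivariant, since $x_i-x_j=\det(v_i,v_j)$ and each term is quadratic in each $v_i$. It is the class of a convex combination of the $v_iv_i^T$, so it extends continuously to $x_1=x_2=x_3$. But $\Phi(y,y,y')$ does not depend on $y'$.

\myparagraph{Degenerate clouds} Let $d=2$, $n=4$, and let $x^0\in\Proj(\R^3)^4$ consist of the diagonals of a cube. The map $g\mapsto gx^0$ is a homeomorphism from $G$ onto the quadruples in general position. Put $\Phi(gx^0)=g\SO(3)\in G/\SO(3)\cong\R^5$. This map is symmetric, since the rotations of the cube realize all permutations of the diagonals, and it is lossy. So it is not enough to ask for continuity in general position. \emph{Uniform} continuity there is enough if $M$ is complete, since $\Phi$ then extends to an encoder.

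\myparagraph{Non-smooth actions} In the last example, add a point at infinity to $\R^5$ and send all other quadruples there. As $G\to G/\SO(3)$ is proper, we get a continuous, symmetric and lossy equivariant map from all clouds to the sphere $S^5$. The action on the sphere is continuous, but by Theorem~\ref{th:main} it cannot be smooth.

\section{An architecture with local features}\label{sec:arch}

Theorem~\ref{th:main} rules out pooling a cloud into a small code. It does not rule out features that describe the cloud as seen from a query point $q$, which may be one of the input points. We now construct such features. They are invariant up to an input-dependent scalar, as in \citet{bfk}. In this section, $\Omega=\R^d$ and $J_g(q)$ is the Jacobian matrix of $g$ at $q$.

\begin{definition}
A \emph{density layer} is a continuous map $\Psi:\R^d\times(\R^d)^n\to\R^m$ that is invariant to permutations of $x$ and satisfies $\Psi(gq,gx)=\det J_g(q)\,\Psi(q,x)$ whenever $g$ is admissible for $(q,x)$.
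\end{definition}

Call $(q,x)$ \emph{interior} if $q$ lies in the interior of the convex hull of $x$. Exactly in this case, the polar set
\[
K=\{\eta\in\R^d:1+\eta\cdot(x_i-q)\geq0\text{ for all }i\}
\]
is bounded. Let $\bar\eta$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K$, and put
\[
\widetilde x_i=\frac{\Sigma^{1/2}(x_i-q)}{1+\bar\eta\cdot(x_i-q)},\qquad\sigma(q,x)=(\det\Sigma)^{-1/2},\qquad\Psi_\varphi(q,x)=\sigma(q,x)\,\varphi(\widetilde x).
\]
For all other $(q,x)$, we let $\sigma$ and $\Psi_\varphi$ be zero. The function $\varphi$ is the trainable part of the layer.

\begin{theorem}\label{th:density}
The density layers are exactly the maps $\Psi_\varphi$, where $\varphi:(\R^d)^n\to\R^m$ is continuous and invariant to rotations and permutations. Moreover, $\sigma$ is continuous and $|\widetilde x_i|\leq d$. Hence any family of networks $\varphi$ that is universal for these invariant functions on compact sets yields a family that is universal for density layers on compact sets.
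\end{theorem}
\begin{proof}
An admissible $g$ has the form $g(y)=g(q)+J(y-q)/(1+\zeta\cdot(y-q))$, where $J=J_g(q)$ has positive determinant and the denominator is positive at each $x_i$. The polar set of $(gq,gx)$ is therefore $K'=J^{-T}(K-\zeta)$. So $g$ preserves being interior, and
\[
\bar\eta=\zeta+J^T\bar\eta',\qquad\Sigma=J^T\Sigma'J.
\]
It follows that $\sigma'=\sigma\det J$ and $\widetilde x'=R\widetilde x$, where $R=\Sigma'^{1/2}J\Sigma^{-1/2}\in\SO(d)$. This is the required transformation law.

The homography taking $(q,x)$ to $(0,\widetilde x)$ is admissible, with Jacobian $\Sigma^{1/2}$. The resulting polar body has mean $0$ and covariance $\id$. On it, $\eta\cdot\widetilde x_i\geq-1$, and hence $\eta\cdot\widetilde x_i\leq d$ by (F6). The mean of $(\eta\cdot\widetilde x_i)^2$ is $|\widetilde x_i|^2$, so $|\widetilde x_i|\leq d$.

On interior pairs, $K$ varies continuously. If interior pairs converge to a non-interior one, the sets $K$ contain a fixed ball and their diameters tend to infinity. Thus so do their volumes. By Chebyshev's inequality, half of $K$ lies in an ellipsoid of volume $C_d(\det\Sigma)^{1/2}$, so $\sigma\to0$. As $\widetilde x$ is bounded, $\Psi_\varphi$ is continuous.

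Conversely, let $\Psi$ be a density layer and $\varphi=\Psi(0,\cdot)$. The normalizing homography shows that $\Psi=\Psi_\varphi$ on interior pairs. If $q$ is outside the convex hull, translate it to $0$ and choose $\zeta$ with all $\zeta\cdot x_i>0$. Then $\Psi(0,x)=\Psi(0,\pi_{t\zeta}x)\to\Psi(0,0)$ as $t\to\infty$, and $\Psi(0,0)=0$ by dilation. The remaining pairs are limits of such pairs.
\end{proof}

\begin{remark}
There is no conflict with Theorem~\ref{th:main}. A single feature singles out the point $q$, and the whole feature map $q\mapsto\Psi(q,x)$ lives in an infinite-dimensional space.
\end{remark}

\subsection{Relation to earlier work}

\citet{bfk} treat linear layers for general groups. Theorem~\ref{th:proj} is a non-linear counterpart for homographies of point clouds. Architectures for homographies have been built from group convolutions \citep{macdonald}, and \citet{bedratyuk} constructs relative projective invariants from moving frames in general position. These works do not address arbitrary latent actions.

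Without equivariance, multisets of $n$ points embed continuously in dimension $2nd+1$ \citep{dymgortler}. The older embedding by all power sums of degree at most $n$ \citep{maron} uses $\binom{n+d}{d}-1$ non-constant features. Theorem~\ref{th:main} shows that this count, which looks wasteful, is exactly what homography equivariance requires. \citet{dls} prove that continuous canonicalization is often impossible, for topological reasons. Our obstruction is of another kind, as the example of $S^5$ shows.

The closest mathematical relatives are the factor theorems for flag manifolds. \citet{dani} classified their continuous quotients under higher-rank lattices. \citet{gs} treated smooth quotients with a differentiable sink, and they also use projections obtained as limits of group elements. Their acting groups are smaller than ours, but their source is a single homogeneous space. Our source has in general a continuum of orbits, and we assume no sink. Characterizations by singular affine maps are known for the mean \citep{obenchain} and the covariance \citep{virta}.

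Our proofs borrow the rescaled displacements of \citet{thurston}, the fixed set theorem of \citet{stowe}, and a version of the formal linearization of \citet{hermann}. The normalization in Theorem~\ref{th:density} adapts the classical normalization of pointed convex bodies by \citet{benzecri}, and $\sigma$ is comparable to a reciprocal characteristic function in the sense of \citet{vinberg}.

\section{Extending the results to images}\label{sec:images}

By an \emph{image}, we mean a probability measure with compact support in $\Omega$, such as a normalized intensity. Homographies act by push-forward, and admissibility refers to the support. We use the Wasserstein-$1$ distance, so that small deformations are small changes.

\begin{corollary}\label{cor:images}
Let $d\geq2$. Every continuous map from images to a latent space that is equivariant under admissible homographies is constant.
\end{corollary}
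\begin{proof}
On the images $\frac1n\sum_i\delta_{x_i}$, the map is a symmetric encoder. By Theorem~\ref{th:main}(ii), it equals the code of $\delta_0$ for all large $n$. These images are dense.
\end{proof}

Equivariance is often encouraged by a loss term rather than imposed. The corollary implies that, under a fixed Lipschitz bound, making the worst-case equivariance error small collapses the codes.

\begin{corollary}
Let $d\geq2$, let $\Omega$ be bounded and let $M$ be a compact latent space with a Riemannian metric. For all $L,\delta>0$, there is an $\epsilon>0$ with the following property. Suppose that $\Phi$ is $L$-Lipschitz on images, and that $\Phi(e^X\nu)$ is within $\epsilon$ of $e^X\Phi(\nu)$ whenever $X\in\mathfrak g$, $|X|\leq1$, and $e^{tX}$ keeps the support of $\nu$ in $\Omega$ for $0\leq t\leq1$. Then the range of $\Phi$ has diameter at most $\delta$.
\end{corollary}
\begin{proof}
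Otherwise, take counterexamples with $\epsilon\to0$. The images form a totally bounded space, so by Arzel\`a--Ascoli a subsequence converges uniformly to a non-constant continuous map. The limit is equivariant along the arcs $e^{tX}$. Subdividing paths shows that it is equivariant under all admissible homographies, contradicting Corollary~\ref{cor:images}.
\end{proof}

\section{Conclusion}

In dimension at least two, a continuous homography-equivariant encoder of unordered points keeps everything or nothing, whichever smooth action the latent space carries. We determined the smallest latent space that keeps everything, and found that it is, near the codes, a projective representation. A network that is to be both stable and exactly equivariant should therefore keep its features local, and density layers are one way of doing so. We have not treated latent actions of low differentiability, and our result on approximate equivariance comes without a rate.

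\begin{thebibliography}{99}\small
\bibitem[Bedratyuk(2026)]{bedratyuk} L.~Bedratyuk. Relative invariants from moving frames on an extended manifold. arXiv:2601.06660, 2026.
\bibitem[Benz\'ecri(1960)]{benzecri} J.-P.~Benz\'ecri. Sur les vari\'et\'es localement affines et localement projectives. \emph{Bull. Soc. Math. France}, 88, 1960.
\bibitem[B\"okman et~al.(2023)]{bfk} G.~B\"okman, A.~Flinth and F.~Kahl. In search of projectively equivariant networks. \emph{TMLR}, 2023. arXiv:2209.14719.
\bibitem[Cairns and Ghys(1997)]{cairnsghys} G.~Cairns and \'E.~Ghys. The local linearization problem for smooth $\SL(n)$-actions. \emph{Enseign. Math.}, 43, 1997.
\bibitem[Dani(1984)]{dani} S.~G.~Dani. Continuous equivariant images of lattice-actions on boundaries. \emph{Ann. of Math.}, 119, 1984.
\bibitem[Dekel and Leviatan(2004)]{dekel} S.~Dekel and D.~Leviatan. Whitney estimates for convex domains with applications to multivariate piecewise polynomial approximation. \emph{Found. Comput. Math.}, 4, 2004.
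\bibitem[Dym and Gortler(2024)]{dymgortler} N.~Dym and S.~J.~Gortler. Low-dimensional invariant embeddings for universal geometric learning. \emph{Found. Comput. Math.}, 2024.
\bibitem[Dym et~al.(2024)]{dls} N.~Dym, H.~Lawrence and J.~W.~Siegel. Equivariant frames and the impossibility of continuous canonicalization. \emph{ICML}, 2024.
\bibitem[Fulton and Harris(1991)]{fh} W.~Fulton and J.~Harris. \emph{Representation Theory: A First Course}. Springer, 1991.
\bibitem[Gorodnik and Spatzier(2018)]{gs} A.~Gorodnik and R.~Spatzier. Smooth factors of projective actions of higher-rank lattices and rigidity. \emph{Geom. Topol.}, 22, 2018.
\bibitem[Hermann(1968)]{hermann} R.~Hermann. The formal linearization of a semisimple Lie algebra of vector fields about a singular point. \emph{Trans. AMS}, 130, 1968.
\bibitem[MacDonald et~al.(2022)]{macdonald} L.~E.~MacDonald, S.~Ramasinghe and S.~Lucey. Enabling equivariance for arbitrary Lie groups. \emph{CVPR}, 2022.
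\bibitem[Maron et~al.(2019)]{maron} H.~Maron, H.~Ben-Hamu, H.~Serviansky and Y.~Lipman. Provably powerful graph networks. \emph{NeurIPS}, 2019.
\bibitem[Schneider(2014)]{schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. 2nd ed., Cambridge University Press, 2014.
\bibitem[Sternberg(1957)]{sternberg} S.~Sternberg. Local contractions and a theorem of Poincar\'e. \emph{Amer. J. Math.}, 79, 1957.
\bibitem[Stowe(1980)]{stowe} D.~Stowe. The stationary set of a group action. \emph{Proc. AMS}, 79, 1980.
\bibitem[Thurston(1974)]{thurston} W.~P.~Thurston. A generalization of the Reeb stability theorem. \emph{Topology}, 13, 1974.
\bibitem[Vinberg(1963)]{vinberg} E.~B.~Vinberg. The theory of convex homogeneous cones. \emph{Trans. Moscow Math. Soc.}, 12, 1963.
\bibitem[Virta(2018)]{virta} J.~Virta. On characterizations of the covariance matrix. arXiv:1810.01147, 2018.
\bibitem[Obenchain(1971)]{obenchain} R.~L.~Obenchain. Multivariate procedures invariant under linear transformations. \emph{Ann. Math. Statist.}, 42, 1971.
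\bibitem[Weyl(1939)]{weyl} H.~Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
\end{thebibliography}

\appendix

\section{Classical facts}\label{app:facts}

\myparagraph{(F1) Representations} Finite-dimensional representations of $\SL_m(\R)$ are completely reducible. A non-zero vector on which the upper triangular $B$ with positive diagonal act by $B_{11}^k$ generates a copy of $\Sym^k(\R^m)$. If an irreducible representation has a line fixed by the identity component of the stabilizer of $[e]\in\Proj(\R^m)$, then it is some $\Sym^N(\R^m)$ and the line is $[e^N]$. The irreducible representations of $\SL_2(\R)$ are the $\Sym^i(\R^2)$, with weights $i,i-2,\dots,-i$. The tensor product of those with indices $i_1,\dots,i_r$ only contains indices $i\leq i_1+\dots+i_r$. See \citet{fh}.

\myparagraph{(F2) Whitehead's lemma} Let $\rho$ be a finite-dimensional representation of a semisimple Lie algebra. A linear map $\beta$ with $\beta([X,Y])=\rho(X)\beta(Y)-\rho(Y)\beta(X)$ has the form $\beta(X)=\rho(X)v$.

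\myparagraph{(F3) Whitney's inequality} Let $\gamma$ be continuous on a closed ball in $\R^n$, with all $N$th finite differences inside the ball bounded by $E$. Then $\gamma$ is uniformly within $C_{n,N}E$ of a polynomial of degree less than $N$ \citep{dekel}.

\myparagraph{(F4) Normal form of a source} Let a smooth vector field have a zero with linear part $\sum_ak_ay_a\partial_a$, where all $k_a>0$. In suitable smooth local coordinates, it is the sum of this linear part and finitely many multiples of fields $y^\alpha\partial_a$ with $|\alpha|\geq2$ and $\sum_b\alpha_bk_b=k_a$ \citep{sternberg}.

\myparagraph{(F5) Multisymmetric polynomials} The permutation-invariant polynomials on $(\R^d)^n$ are generated by the power sums $p_\alpha(x)=\sum_ix_i^\alpha$. They are also generated by the coefficients $a_\alpha(x)$ of $\eta^\alpha$ in $\prod_i(1+\eta\cdot x_i)$, where $1\leq|\alpha|\leq n$ \citep{weyl}.

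\myparagraph{(F6) Centred convex bodies} A convex body $K\subseteq\R^d$ with centroid $0$ satisfies $-K\subseteq dK$ \citep{schneider}.

\section{Omitted proofs}\label{app:proofs}

\subsection{Two lemmas}

The first lemma is a standard estimate from hyperbolic dynamics. It turns a bound with an unknown constant into a uniform one.

\begin{lemma}\label{lem:dich}
Let $A$ be an invertible matrix, and let $\theta>0$ not be the modulus of an eigenvalue. There are $\kappa_0,C>0$ such that the following holds. If $0\leq\kappa\leq\kappa_0$ and a sequence $(w_j)_{j\geq0}$ satisfies
\[
|w_{j+1}-Aw_j|\leq\kappa|w_j|+E\theta^j,\qquad\sup_j\theta^{-j}|w_j|<\infty,
\]
then $|w_j|\leq C(|w_0|+E)\theta^j$ and $|w_0^+|\leq C(\kappa|w_0|+E)$. Here $w^+$ is the component in the generalized eigenspaces with eigenvalues of modulus greater than $\theta$.
\end{lemma}
\begin{proof}
By rescaling, we may take $\theta=1$. Put $r_j=w_{j+1}-Aw_j$, $w^-=w-w^+$ and $U=\sup_j|w_j|$. Since $U$ is finite,
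\[
w_j^-=A^jw_0^-+\sum_{i<j}A^{j-1-i}r_i^-,\qquad w_j^+=-\sum_{i\geq j}A^{j-1-i}r_i^+ .
\]
Both sums are dominated by geometric series. So $U\leq C_0(|w_0|+\kappa U+E)$ and $|w_0^+|\leq C_0(\kappa U+E)$. Now take $\kappa_0=1/(2C_0)$.
\end{proof}

Next, let $H$ be a connected semisimple Lie group with Lie algebra $\mathfrak h$, acting smoothly on $M$ and fixing $o$. We use a chart with values in $T$ that sends $o$ to $0$ and has derivative $\id$ there. Define the \emph{displacement} $D(y)\in\Hom(\mathfrak h,T)$ by $D(y)X=\frac{d}{dt}\big|_{t=0}e^{tX}y$. It vanishes exactly at the fixed points of $H$, and
\begin{align}\label{eq:disp}
D(gy)=dg_y\circ D(y)\circ\mathrm{Ad}(g^{-1}).
\end{align}
Let $\mathcal C\subseteq\Hom(\mathfrak h,T)$ be the space of maps $X\mapsto\rho(X)v$. As a representation of $H$, it is $T/T^H$, so it has no non-zero invariant vector. The second part of the next lemma is a case of the theorem of \citet{stowe}.

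\begin{lemma}\label{lem:disp}
If $y_j\to o$ and $D(y_j)\neq0$, then every limit point of $D(y_j)/|D(y_j)|$ lies in $\mathcal C$. Near $o$, the fixed points of $H$ form a submanifold of dimension $\dim T^H$.
\end{lemma}
\begin{proof}
The fields $X_M(y)=D(y)X$ satisfy $[X,Y]_M=dX_M\,Y_M-dY_M\,X_M$. Evaluate at $y_j$, divide by $|D(y_j)|$ and pass to the limit. The first claim then follows from (F2).

Let $\Pi$ be a linear projection onto $\mathcal C$. The derivative of $\Pi D$ at $o$ is onto $\mathcal C$, with kernel $T^H$. So $\{\Pi D=0\}$ is locally a submanifold of the stated dimension, and it contains the fixed points. If it contained non-fixed points $y_j\to o$, the first claim would give a unit vector in $\mathcal C\cap\ker\Pi=\{0\}$.
\end{proof}

\subsection{Proposition \ref{prop:fixed}}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
By translation, every cloud $(y,\dots,y)$ has code $o$. By \eqref{eq:zoom}, it is enough to show that all codes are fixed by $G$. Suppose that $\Phi(x)$ is not, and put $y_j=\Phi(h^jx)$. We apply Lemma~\ref{lem:disp} with $H=G$. Along a subsequence, $D(y_j)/|D(y_j)|$ converges to a non-zero $\beta\in\mathcal C$.

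Let $A$ be the action of $h$ on $\Hom(\mathfrak g,T)$. Choose $\theta>1$ below all moduli of eigenvalues of $A$ that exceed $1$. Fix $g$ close to $\id$. For large $j$, the clouds $h^igh^jx$ with $i\geq0$ stay in a bounded set, and their diameters tend to $0$ as $j\to\infty$, uniformly in $i$. Hence their codes $h^igy_j$ tend to $o$, uniformly in $i$. By \eqref{eq:disp}, the bounded sequence $i\mapsto D(h^igy_j)$ satisfies Lemma~\ref{lem:dich}, with $E=0$ and with $\kappa\to0$ as $j\to\infty$. Thus $|D(gy_j)^+|=o(|D(gy_j)|)$. Since $D(gy_j)/|D(y_j)|\to g\beta$, we get $(g\beta)^+=0$.

By analyticity, this holds for all $g\in G$. So $h$ has no eigenvalue of modulus greater than $1$ on the span of $G\beta$. In any representation of $G$, the element $h$ is diagonalizable, with positive eigenvalues and determinant $1$. Hence $h$ acts trivially on this span. As $\mathfrak g$ is simple, so does $G$. But $\mathcal C$ has no non-zero invariant vector, which is a contradiction.
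\end{proof}

\subsection{Proposition \ref{prop:taylor}}

\begin{proof}[Proof of Proposition \ref{prop:taylor}]
We only use clouds in the plane of $e_1$ and $e_2$, written as $2\times n$ matrices with the Frobenius norm, and the groups $S=\SL_2(\R)\subseteq\GL_2^+$ acting on this plane. Let $\Fix\subseteq M$ be the fixed set of $S$. Write $T=\bigoplus_iT_i$, where $T_i$ is the sum of the copies of $\Sym^i(\R^2)$. Each $T_i$ is $\GL_2^+$-invariant. We write $y_{\geq m}$ for the component of $y\in T$ in $T_{\geq m}=\bigoplus_{i\geq m}T_i$. Fix $N\geq2$. We proceed in five steps.

\myparagraph{Step 1} \emph{There is a $T$-valued chart at $o$ in which $\Fix$ is $T_0$, and in which each $s\in S$ has the same $(N-1)$-jet as $\rho(s)$ at every point of $\Fix$.}

Let $I\subseteq C^\infty(M)$ consist of the functions whose $(N-1)$-jets vanish on $\Fix$. Then $C^\infty(M)/I$ embeds equivariantly in the product of the jet spaces at the points of $\Fix$. These are representations of $S$ of a common finite dimension $R$. So the group algebra of $S$ acts through its image in $\prod_{i<R}\mathrm{End}(\Sym^i(\R^2))$, which is a finite-dimensional semisimple algebra. Hence the surjection $f\mapsto df_o$ from $\{f:f(o)=0\}/I$ onto $T^*$ has an equivariant right inverse.

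Choosing representatives, we get a smooth $\psi:M\to T$ with $\psi(o)=0$ and $d\psi_o=\id$, such that $\psi\circ s-\rho(s)\psi$ has components in $I$. This is our chart. It maps $\Fix$ into $T_0$, and locally onto $T_0$ by Lemma~\ref{lem:disp}. We work in this chart from now on. By Taylor's theorem, for each fixed $s\in S$,
\begin{align}\label{eq:lin}
s\cdot y=\rho(s)y+O(|y_{\geq1}|^N)\quad\text{as }y\to0.
\end{align}

\myparagraph{Step 2} \emph{For $g\in\GL_2^+$, and small $z\in T_0$ and $v\in T_{\geq1}$, consider the Taylor expansion
\[
g\cdot(z+v)=\sum_{r<N}B_r(z)(v,\dots,v)+O(|v|^N)
\]
with symmetric multilinear $B_r(z)$. Then $B_0(z)\in T_0$, the map $B_1(z)$ preserves each $T_i$, and $B_r(z)$ maps $T_{i_1}\times\dots\times T_{i_r}$ into $\bigoplus_{i\leq i_1+\dots+i_r}T_i$.}

A dilation commutes with $S$, and so preserves $\Fix$. Taking jets in the commutation relation and using Step 1, we see that its coefficients $B_r(z)$ are $S$-equivariant. The claim then follows from (F1). A general $g$ is a dilation followed by some $s\in S$. This composes each $B_r(z)$ with $\rho(s)$, which preserves the $T_i$.

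\myparagraph{Step 3} \emph{For $1\leq m\leq N$ and $\epsilon>0$, we have $\Phi(x)_{\geq m}=O(|x|^{m-\epsilon})$ as $x\to0$.}

We use induction on $m$. Put $w(x)=\Phi(x)_{\geq m}$. We first show that, for each fixed $g\in\GL_2^+$,
\begin{align}\label{eq:almost}
w(gx)=\rho(g)w(x)+o(|w(x)|)+O(|x|^{m-\epsilon}).
\end{align}
The linear term in Step 2 gives the first two summands, as $B_1(z)\to\rho(g)$. For $m=1$, the other terms are $O(|w|^2)$. For $m\geq2$, a non-linear term that reaches $T_{\geq m}$ has factors in $T_{i_1},\dots,T_{i_r}$, with $r\geq2$ and $\sum_ai_a\geq m$. By induction, these factors are $O(|x|^{\min(i_a,m-1)-\epsilon/N})$, and $\sum_a\min(i_a,m-1)\geq m$. The Taylor remainder is $O(|x|^{N-\epsilon})$. This proves \eqref{eq:almost}.

Let $\omega(r)=\sup_{|x|\leq r}|w(x)|$. Call a quantity \emph{negligible} if it is $o(1)\omega(r)+O(r^{m-\epsilon})$ as $r\to0$. Split $T_{\geq m}=T'\oplus T''$ into $\GL_2^+$-invariant subspaces, such that the eigenvalues of $\rho(h)$ have modulus at most $2^{-m}$ on $T'$ and greater than $2^{-m}$ on $T''$. We claim that the component $w''$ is negligible on the ball $|x|\leq r$.

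Let $Q$ be the spectral projection of $T''$ onto the weight spaces of weight at least $m$. On its range, all eigenvalues of
\[
b=\diag(1,\tfrac14)=h\diag(2,\tfrac12)
\]
have modulus greater than $1$. So $\rho(b)$ expands a suitable norm there by a factor $\lambda>1$. On the other hand, $b$ maps the ball $|x|\leq r$ into itself. Taking suprema over the ball, \eqref{eq:almost} shows that $\lambda\sup|Qw''|$ exceeds $\sup|Qw''|$ by at most a negligible amount. Hence $Qw''$ is negligible. Rotations also preserve the ball, so $Q\rho(R)w''$ is negligible for each fixed $R\in\SO(2)$.

Now $\ker Q$ is invariant under lower triangular matrices, and every element of $S$ is such a matrix times a rotation. So the common kernel of the maps $Q\rho(R)$ is an $S$-invariant subspace of $T_{\geq m}$ without weights $\geq m$. It is therefore zero. Finitely many rotations already have zero common kernel, so $w''$ is negligible.

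Finally, we apply \eqref{eq:almost} to $g=h$. In a norm adapted to $\rho(h)$ on $T'$, we obtain
\[
\omega(r/2)\leq2^{-m+\epsilon/2}\,\omega(r)+Cr^{m-\epsilon}
\]
for small $r$. Iterating gives $\omega(r)=O(r^{m-\epsilon})$.

\myparagraph{Step 4} For small $u,u'\in\R^n$, $0<t\leq1$, $j\geq0$ and $0\leq\ell\leq N$, put
\[
y_{j,\ell}=\Phi\left(2^{-j}\begin{pmatrix}u+\ell u'\\ tu'\end{pmatrix}\right),\qquad
\Delta_j^m=\sum_{\ell=0}^m(-1)^{m-\ell}\binom m\ell y_{j,\ell}.
\]
\emph{For $1\leq m\leq N$ and $\epsilon>0$, there are $r,C>0$ such that $|\Delta_j^m|\leq C2^{-j(m-\epsilon)}$ for all $|u|,|u'|\leq r$, all $j$ and all $t$.}

We again use induction on $m$. After decreasing $\epsilon$, we may assume that $\theta=2^{-(m-\epsilon)}$ is not the modulus of an eigenvalue of $\rho(h)$. Let us verify the two hypotheses of Lemma~\ref{lem:dich}.

First, fix $u,u',t$ and let $s=\left(\begin{smallmatrix}1&1/t\\0&1\end{smallmatrix}\right)$. Then $y_{j,\ell}=s^\ell\cdot y_{j,0}$, so \eqref{eq:lin} gives
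\[
\Delta_j^m=(\rho(s)-\id)^my_{j,0}+O(|(y_{j,0})_{\geq1}|^N)\quad\text{as }j\to\infty.
\]
The map $(\rho(s)-\id)^m$ kills $T_i$ for $i<m$. By Step 3, $\sup_j\theta^{-j}|\Delta_j^m|$ is thus finite, although this bound depends on $t$.

Second, we have $y_{j+1,\ell}=h\cdot y_{j,\ell}$. The polynomial $P(\lambda)=\sum_{i=0}^m\binom\lambda i\Delta_j^i$ satisfies $P(\ell)=y_{j,\ell}$ for $0\leq\ell\leq m$. Hence
\[
\Delta_{j+1}^m=\int_{[0,1]^m}(h\circ P)^{(m)}(\lambda_1+\dots+\lambda_m)\,d\lambda .
\]
Let $\delta$ be the supremum of all $|y_{j,\ell}|$, over all parameters. It tends to $0$ with $r$, and $P$ and its derivatives are $O(\delta)$ on $[0,m]$. By the chain rule, $(h\circ P)^{(m)}$ is $dh_P\Delta_j^m$ plus terms bounded by $C\prod_a|P^{(i_a)}|$, with at least two factors and $\sum_ai_a=m$. For $1\leq i<m$, we have $|P^{(i)}|\leq\alpha_i+C|\Delta_j^m|$, where $\alpha_i=C\sum_{i\leq i'<m}|\Delta_j^{i'}|$. Here $\alpha_i=O(\delta)$, and also $\alpha_i=O(2^{-j(i-\epsilon/m)})$ by induction. Multiplying out, we get
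\[
|\Delta_{j+1}^m-\rho(h)\Delta_j^m|\leq C\delta|\Delta_j^m|+C\theta^j,
\]
where $C$ does not depend on $u,u',t,j$, or on $r$ once $r$ is small. As $\Delta_0^m=O(\delta)$, Lemma~\ref{lem:dich} proves the claim for small $r$.

\myparagraph{Step 5} Take $m=N$ and $\epsilon=1/2$ in Step 4, and let $t\to0$. By continuity of $\Phi$, the $N$th finite differences of $\gamma$ in the ball of radius $2^{-j}r$ are $O(2^{-j(N-1/2)})$. By (F3), there are polynomials $P_j$ of degree less than $N$ that approximate $\gamma$ on these balls to the same order. The coefficients of degree $i$ of $P_j-P_{j+1}$ are then $O(2^{-j(N-1/2-i)})$. This is summable for $i<N$, so the $P_j$ converge to a polynomial $P$, and
\[
\gamma(u)=P(u)+O(|u|^{N-1/2}).
\]
Composing with the Taylor expansion of $f$ gives such an expansion of $f\circ\gamma$. A polynomial of degree less than $N$ that is $O(|u|^{N-1/2})$ is zero. So the expansions are unique, and compatible as $N$ varies.
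\end{proof}

\subsection{Theorem \ref{th:main}(iii)}\label{app:equality}

\begin{proof}[Proof of Theorem \ref{th:main}(iii)]
In the case of equality, $T=\bigoplus_{k=1}^n\Sym^k(\R^d)$. By \eqref{eq:weight}, dilation by $s$ acts on the $k$th summand by $s^k$. Let $Z$ be the vector field of the dilations $y\mapsto e^ty$, and let $\calB$ be the set of points of $M$ that flow to $o$ as $t\to-\infty$. It is open and $\GL_d^+$-invariant, and it contains all codes.

\myparagraph{Polynomials on $\calB$} The normal form (F4) of $Z$ is triangular. Hence it is complete, and all its backward orbits tend to $0$. The local coordinates therefore extend along the flow to a diffeomorphism $\calB\to\R^{\dim M}$. There are $\binom{k+d-1}{k}$ coordinates of weight $k$, for $1\leq k\leq n$. Let $\calP_k$ be the space of polynomials in them that are homogeneous of weight $k$. Then
\begin{align}\label{eq:eigen}
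\calP_k=\{f\in C^\infty(\calB):(Z-k)^rf=0\text{ for some }r\}.
\end{align}
Indeed, $Z-k$ is nilpotent on $\calP_k$, since it raises the ordinary degree. Conversely, the Taylor series of a function on the right lies in $\calP_k$. After subtracting it, the function is flat at $o$, so it decays faster than every exponential along backward orbits. On each orbit it is also $e^{kt}$ times a polynomial in $t$. Hence it vanishes.

The Lie algebra $\mathfrak g$ is spanned by translations, linear fields and perspective fields. These satisfy $[Z,X]=jX$ with $j=-1,0,1$, respectively. By \eqref{eq:eigen}, $X\calP_k\subseteq\calP_{k+j}$, and $\GL_d^+$ preserves $\calP_k$. Write $\Phi^*f=f\circ\Phi$. Equivariance gives $\Phi^*(Xf)=X(\Phi^*f)$, where $X$ differentiates along its flow.

\myparagraph{Comparison with polynomials on clouds} Let $\calR_k$ be the permutation-invariant polynomials on $(\R^d)^n$ that are homogeneous of degree $k$. We claim that $\Phi^*$ maps $\calP_k$ isomorphically onto $\calR_k$ for $k\leq n+1$.

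The map $f\mapsto df_o$ identifies $\calP_1$ equivariantly with the dual of the summand $\R^d\subseteq T$. So there is a $\GL_d^+$-equivariant map $\mu:\calB\to\R^d$, with components in $\calP_1$, such that $d\mu_o\tau_1=e_1$. By Lemma~\ref{lem:mean} and symmetry, $\mu(\Phi(x))=c\sum_ix_i$, and $c=1$ by the definition of $\tau_1$. The perspective field $y_a\sum_by_b\partial_b$ maps $p_\alpha$ to $|\alpha|p_{\alpha+e_a}$. So every $p_\alpha$ lies in $\Phi^*\calP_{|\alpha|}$, and $\Phi^*\calP_k\supseteq\calR_k$ by (F5).

It remains to compare dimensions. Consider the multisets of non-zero multi-indices in $d$ variables whose sizes add up to $k$. The monomials in $\calP_k$ correspond to those in which every member has size at most $n$. The orbit sums of monomials, which form a basis of $\calR_k$, correspond to those with at most $n$ members. For $k\leq n$, neither condition excludes anything. For $k=n+1$, the first excludes the multisets with a single member, and the second those made of $n+1$ unit vectors. There are $\binom{n+d}{n+1}$ of each kind. This proves the claim.

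\myparagraph{The change of coordinates} For $1\leq|\alpha|\leq n$, let $\Theta_\alpha\in\calP_{|\alpha|}$ be the preimage of the Chow coefficient $a_\alpha$. Put
\[
\Theta(y)=\Big[1+\sum_\alpha\Theta_\alpha(y)\eta^\alpha\Big],
\]
so that $\Theta\circ\Phi=\Ch$. By the claim and (F5), each coordinate on $\calB$ is a polynomial in the $\Theta_\alpha$. There are $\dim M$ of these, and a surjective endomorphism of a polynomial algebra in finitely many variables is an automorphism. So $\Theta$ is a diffeomorphism onto the stated chart.

Let $z_\alpha$ be the coordinates of that chart, and let $[Z,X]=jX$ as above. Then $Xz_\alpha=Q_\alpha(z)$ for a polynomial $Q_\alpha$ that is homogeneous of weight $|\alpha|+j\leq n+1$. Since $\Phi$ and $\Ch$ are both equivariant,
\[
\Phi^*\big(X\Theta_\alpha-Q_\alpha(\Theta)\big)=Xa_\alpha-Q_\alpha(a)=0.
\]
As $\Phi^*$ is injective on $\calP_{|\alpha|+j}$, we get $X\Theta_\alpha=Q_\alpha(\Theta)$. Thus $\Theta$ intertwines the vector fields.
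\end{proof}

\end{document}
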